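# A Short Proof of the Worst-Case Violation Theorem for Multi-Differential Fairness

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A risk score can treat two protected groups alike on average and very differently within a small sub-population. An auditor who sees only the classifier's outputs would like to find the sub-population where the disparity is largest. The manuscript [1], an early version of the paper of Gitiaux and Rangwala [3], proposes a Worst Violation Algorithm (WVA) for this task. The algorithm learns where the outcome agrees with the protected attribute, makes disagreements more costly, and repeats. The main result, [1, Theorem 3.4], asserts that WVA finds a sub-population whose violation is within $\epsilon$ of the worst one.

This paper derives the guarantee from one inequality. At round $t$, the learner prefers a sub-population to the empty set when its ratio of outcome rates exceeds $1+\xi t/2$, where $\xi$ is the step size. Sampling error only multiplies this threshold by a factor close to 1. The last two thresholds therefore enclose both the ratio of the output and the optimal ratio.

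The theorem as printed in [1] is false, so we do not prove it verbatim. We make three amendments, and Section 4 gives a counterexample for each.

1. The weights are updated as in the published version [3]. The update in [1] optimizes a different quantity.
2. The error contains a term $\ln(1+\xi/2)$. Accuracy $\epsilon$ follows if $\xi\le\epsilon$, or for any $\xi$ after a few bisection steps.
3. The hidden constants depend on the minimum size $\alpha$ and on the worst violation $\delta_m$. The printed iteration bound can also equal zero. We determine the true count up to a constant factor, and recover the printed form when outcome and attribute agree at least half the time.

No structural assumption on the class of sub-populations is added.

**Related Work** Three lines of work are close to this paper. The first is the analysis in [1, Section 5.1], which is also the route outlined in [3]. We know of no other. It derives a growth estimate for the violation of the iterates, converts it into a bound on their size, and compares the last iterate with the optimum. It then repeats the growth estimate with Rademacher error terms. The comparison takes the last iterate and the optimum to have exactly the same size, which the hypotheses do not ensure. Our proof never tracks how the size of the iterates evolves, and it needs no second pass for finite samples.

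The second is fractional programming. Maximizing a ratio $P/Q$ through the sign of $\max(P-\lambda Q)$ is the idea of Jagannathan [6] and Dinkelbach [2]. Parambath, Usunier and Grandvalet [9] optimize F-measures by a grid of cost-sensitive classification problems, and Narasimhan et al. [8, Section 4.4] use bisection for such ratios. Our observation is that, on a balanced distribution, WVA is a search of this kind.

The third is the link between auditing and agnostic learning, due to Kearns, Neel, Roth and Wu [7] and Hébert-Johnson, Kim, Reingold and Rothblum [4]. Its version for multi-differential fairness is stated without proof as [1, Theorem 3.2].

**Contributions**

- We prove the accuracy, iteration count and sample complexity of WVA in one argument. The only outside result used is Hoeffding's inequality.
- We show that none of the three amendments can be dropped.
- We give a separate short proof of the equivalence with agnostic learning. The main proof does not use it.

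## 2 Multi-Differential Fairness

### 2.1 Preliminary

**Notations** An individual has features $X\in\mathfrak X$, a protected attribute $A\in\{-1,1\}$ and a classifier outcome $Y\in\{-1,1\}$. For an attribute with several values, $A=1$ marks the value under audit. The sub-populations form a finite class $\mathbb C\subset 2^{\mathfrak X}$. We write $1_S$ for the indicator of $X\in S$, and $c_S=2\cdot 1_S-1$.

**Assumptions** As in the analysis of [1], all probabilities and violations refer to the *balanced* distribution, under which $\Pr[A=1\mid X]=1/2$. The auditor has $m$ independent, identically distributed examples with their balancing weights $u_i\in[0,W]$, so that

$$\widehat E[g]=\frac1m\sum_{i=1}^m u_i\,g(x_i,a_i,y_i)$$

has mean $E[g]$. Sampling from the balanced distribution itself is the case $u_i=W=1$.

If $g$ takes values in an interval of length 1 containing 0, then $u_ig$ lies in an interval of length $W$. Hoeffding's inequality [5] then says that

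$$|\widehat E[g]-E[g]|\le\tau\quad\text{with probability at least }1-2e^{-2m\tau^2/W^2}.\tag{1}$$

### 2.2 Violations and Certificates

For $S\subset\mathfrak X$, let

$$P(S)=\Pr[X\in S,A=1,Y=1],\qquad Q(S)=\Pr[X\in S,A=-1,Y=1].$$

The two protected groups have equal mass in $S$. The *violation* on $S$ is therefore

$$\delta(S)=\ln\frac{\Pr[Y=1\mid A=1,S]}{\Pr[Y=1\mid A=-1,S]}=\ln R(S),\qquad R(S)=\frac{P(S)}{Q(S)}.$$

Balance also gives $E[A1_S]=0$, so

$$N(S):=\tfrac12E[AY1_S]=\tfrac12E[A(1+Y)1_S]=P(S)-Q(S).\tag{2}$$

For $a,y\in\{-1,1\}$, the *value* of $(S,a,y)$ is

$$\Pr[S,Y=y]\Big(\Pr[A=a\mid S,Y=y]-\frac12\Big)=E\Big[1_S\,\frac{1+yY}2\,\frac{aA}2\Big]=\frac{ay}2N(S).\tag{3}$$

A *$\gamma$-certificate* is such a triple with $S\in\mathbb C$ and value at least $\gamma$. The classifier is *$\gamma$-unfair* if one exists. The class is *$\alpha$-strong* if $\Pr[S,Y=y]\ge\alpha>0$ for all $S\in\mathbb C$ and both $y$.

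## 3 Fairness Diagnostics

### 3.1 Reduction to Agnostic Learning

An *auditor* receives $\gamma>\epsilon>0$ and samples from a balanced distribution. It returns a $(\gamma-\epsilon)$-certificate if the classifier is $\gamma$-unfair, and reports "fair" if it is not $(\gamma-\epsilon)$-unfair. As in [7], the two cases are separated by a gap, because a finite sample cannot decide an exact threshold.

An *agnostic learner* receives samples of any pair $(X,O)\in\mathfrak X\times\{-1,1\}$. It returns $S\in\mathbb C\cup\{\emptyset\}$ with $\Pr[c_S=O]\ge\max_{S'\in\mathbb C}\Pr[c_{S'}=O]-\epsilon$.

Both may fail with probability $\eta$. They are *efficient* if their time and sample size are polynomial in $\log|\mathbb C|$, $1/\epsilon$ and $\log(1/\eta)$. As usual, membership in a returned set is efficiently testable.

**Theorem 3.1.** *A class $\mathbb C$ has an efficient auditor on balanced distributions if and only if it has an efficient agnostic learner.*

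### 3.2 Worst-Case Violation

**Worst-Case Violation Problem** Suppose that a certificate of positive value exists, and relabel $A$ and $Y$ so that it has $a=y=1$. Let

$$\gamma=\max_{S\in\mathbb C}\frac{N(S)}2>0,\qquad \delta_m=\max_{S\in\mathbb C}\delta(S),\qquad \beta=\frac{\alpha}{1+e^{\delta_m}}.$$

By (2), $\delta_m>0$. The goal is to approximate $\delta_m$ additively, which presupposes $\delta_m<\infty$.

**Worst Violation Algorithm** Following the analysis in [1], each round minimizes the weighted 0–1 loss without a regularizer, and the constant prediction $-1$ (the empty set) is allowed. Ties are broken arbitrarily.

> **Algorithm 1 (WVA).** For $t=0,1,2,\dots$:
>
> 1. Set $u_{it}=u_i(1+\xi t)$ if $(a_i,y_i)=(-1,1)$, and $u_{it}=u_i$ otherwise.
> 2. Choose $S_t\in\mathbb C\cup\{\emptyset\}$ minimizing $L_t(S)=\frac1m\sum_iu_{it}\,\mathbb 1\big(c_S(x_i)\ne a_iy_i\big)$.
> 3. If $\widehat E[1_{S_t}]\le\alpha\widehat E[1]$, set $T=t$ and return $S_{T-1}$.

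**Theorem 3.2** (Main theorem). *Let $\xi,\epsilon>0$ and $\eta\in(0,1)$. Let $\mathbb C$ be $\alpha$-strong, with $0<\delta_m<\infty$. Put $\theta=\min\{\epsilon,\delta_m,1\}/3$, and suppose that*

$$m\ge\frac{W^2}{2\theta^2\beta^2}\ln\frac{6|\mathbb C|}{\eta}.$$

*With probability at least $1-\eta$, Algorithm 1 returns a set $S\in\mathbb C$, and*

$$0\le\delta_m-\delta(S)\le\epsilon+\ln\Big(1+\frac\xi2\Big),\qquad \frac{e^{\delta_m}-1}{\xi}\le T\le1+\frac{4(e^{\delta_m}-1)}{\xi}.$$

For comparison, the iteration bound printed in [1] is $O(K)$, where

$$K=\frac{4(\gamma+\alpha)}{2\gamma+3\alpha}\cdot\frac{2(4\gamma+1-2\rho)}{\xi},\qquad\rho=\Pr[A\ne Y].$$

**Corollary 3.3.** *In the same setting, let $\epsilon\le1$ and $|\mathbb C|\ge2$. With $O(\epsilon^{-2}\log|\mathbb C|\log(4/\eta))$ samples, where the constant depends only on $\alpha,\delta_m,W$, the following hold with probability at least $1-\eta$.*

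1. *If $\xi\le\epsilon$, the output satisfies $|\delta(S)-\delta_m|\le\epsilon$.*
2. *If $\xi>\epsilon$, this accuracy is reached after $\lceil\log_2(\xi/\epsilon)\rceil$ further rounds that bisect $[T-1,T]$.*
3. *$T-1\le8\gamma/(\beta\xi)$, which is at most $K/\beta$ when $\rho\le1/2$.*

## 4 Synthetic Examples

In each example, $X$ is uniform on a small set, $A$ is an independent uniform sign, $u_i=1$ and $\mathbb C=\{\{1\},\{2\}\}$. Write $p_x=\Pr[Y=1\mid x,A=1]$ and $q_x=\Pr[Y=1\mid x,A=-1]$, so that $R(\{x\})=p_x/q_x$. Claims about the sets selected hold with probability tending to 1 as $m\to\infty$, by the law of large numbers.

**Weight Update** The rule in [1] raises the weight of every example with $a_i\ne y_i$. Take three points with

$$(p_1,q_1)=(0.8,0.4),\qquad(p_2,q_2)=(0.3,0.1),\qquad(p_3,q_3)=(0,1).$$

The class is $\frac1{15}$-strong, and the worst set is $\{2\}$, with ratio 3 against 2. However, $\Pr[A=Y\mid x]$ is $0.7$ at $x=1$ and $0.6$ at $x=2$. Thus $\{1\}$ contains more agreements and fewer disagreements than $\{2\}$, and that rule prefers it to $\{2\}$ for every $t$ and $\xi$. The error never falls below $\ln(3/2)$.

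**Step Size** Take two points and $1<r_1<r_2<1+\xi/2$. Let $q_x=p_x/r_x$, with $p_1=1/2$ and $0<p_2<p_1-q_1$. In Algorithm 1, the mean of $L_t(\emptyset)-L_t(\{x\})$ is proportional to $p_x-(1+\xi t/2)q_x$ (see Section 5.1). Hence $S_0=\{1\}$ and $S_1=\emptyset$. The error is $\ln(r_2/r_1)$, which can be arbitrarily close to $\ln(1+\xi/2)$.

**Number of Iterations** In the three-point example, $4\gamma=2/15$ and $\rho=17/30$, so $K=0$. Yet $0.8-0.4\lambda>0.3-0.1\lambda$ for $\lambda\in[1,3/2]$. Algorithm 1 therefore does not select $\{2\}$ in any round $t\le1/\xi$.

**Sample Complexity** Take two points with $p_1=p_2=p$, and let $(q_1,q_2)$ be either $(q,2q)$ or $(2q,q)$, where $0<2q<p\le1/2$. In both cases we may take $\alpha=p/4$, and then $\beta=pq/(4(p+q))\ge q/6$. The two distributions are at total variation distance $q/2\le3\beta$. Any algorithm with $\epsilon<\ln2$ and $\eta\le1/3$ distinguishes them, which requires $3\beta m\ge1/3$. So the sample size must grow as $\beta\to0$.

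## 5 Appendix

### 5.1 Analysis of Algorithm 1

**Proof of Theorem 3.2.** Put $R^*=e^{\delta_m}$ and $\lambda_t=1+\xi t/2$. Every $S\in\mathbb C$ has $\Pr[S]\ge2\alpha$. It also has $Q(S)\ge\beta$, since $\alpha\le P(S)+Q(S)\le(1+R^*)Q(S)$.

Apply (1) with $\tau=\theta\beta$ to the $3|\mathbb C|$ functions

$$\tfrac12AY1_S,\qquad 1_S\,\mathbb 1(A=-1,Y=1),\qquad 1_S-\alpha.$$

With probability at least $1-\eta$, all the estimates are within $\theta\beta$ of their means. Assume this, and call the first two estimates $\widehat N(S)$ and $\widehat Q(S)$. The third is at least $\alpha-\theta\beta>0$, so the algorithm stops exactly when $S_t=\emptyset$.

Changing the prediction on example $i$ from $-1$ to $1$ lowers the loss by $u_{it}a_iy_i/m$. Hence

$$G_t(S):=\tfrac12\big(L_t(\emptyset)-L_t(S)\big)=\widehat N(S)-(\lambda_t-1)\widehat Q(S).$$

By (2), this differs from $P(S)-\lambda_tQ(S)$ by at most $\lambda_t\theta\beta$. Dividing by $Q(S)\ge\beta$ gives, for all $S\in\mathbb C$ and $t\ge0$,

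$$\left|\frac{G_t(S)}{Q(S)}-\big(R(S)-\lambda_t\big)\right|\le\theta\lambda_t.\tag{4}$$

If $S_t\neq\emptyset$, then $G_t(S_t)\ge0$. If $S_t=\emptyset$, then $G_t\le0$ on all of $\mathbb C$. So (4) yields

$$S_t\ne\emptyset\ \Rightarrow\ R(S_t)\ge(1-\theta)\lambda_t,\qquad\quad S_t=\emptyset\ \Rightarrow\ R^*\le(1+\theta)\lambda_t.\tag{5}$$

The first implication forces termination, because $\lambda_t\to\infty$. The second excludes $T=0$, because $\Delta:=R^*-1\ge\delta_m\ge3\theta$. Applying (5) at rounds $T-1$ and $T$ gives

$$(1-\theta)\lambda_{T-1}\le R(S_{T-1})\le R^*\le(1+\theta)\lambda_T.\tag{6}$$

Both conclusions follow from (6). Since $\theta\le1/3$, we have $\ln\frac{1+\theta}{1-\theta}\le\frac{2\theta}{1-\theta}\le3\theta\le\epsilon$. Taking logarithms,

$$0\le\delta_m-\delta(S_{T-1})\le\epsilon+\ln\frac{\lambda_T}{\lambda_{T-1}}\le\epsilon+\ln\Big(1+\frac\xi2\Big).$$

Solving (6) for $T$ and using $\theta\le\min\{\Delta,1\}/3$,

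$$\frac{\xi(T-1)}2\le\frac{\Delta+\theta}{1-\theta}\le2\Delta,\qquad\frac{\xi T}2\ge\frac{\Delta-\theta}{1+\theta}\ge\frac\Delta2.\qquad\blacksquare$$

**Proof of Corollary 3.3.** Apply the theorem with $\epsilon/2$. The sample bound follows from $\ln(6|\mathbb C|/\eta)=O(\log|\mathbb C|\log(4/\eta))$, and part 1 follows from $\ln(1+\xi/2)\le\xi/2$.

For part 2, note that (5) holds for all real $t\ge0$. Bisect $[T-1,T]$, keeping a nonempty minimizer at the left endpoint and the empty set at the right endpoint. After the stated number of rounds, the two thresholds differ by at most $\epsilon/2$. Then (6) holds with these thresholds, and the set at the left endpoint has error at most $\epsilon$.

For part 3, a worst set $S^*$ satisfies $\Delta=N(S^*)/Q(S^*)\le2\gamma/\beta$, so $T-1\le8\gamma/(\beta\xi)$. The first factor of $K$ is at least 1, so $K\ge8\gamma/\xi$ when $\rho\le1/2$. $\blacksquare$

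### 5.2 Proof of Theorem 3.1

We may assume $\epsilon\le1$. For any label $O\in\{-1,1\}$,

$$\Pr[c_S=O]=\Pr[O=-1]+E[O1_S].\tag{7}$$

**From learning to auditing.** For $s=\pm1$, run the learner on the labels $O=sAY$. By (3) and (7), its output has value within $\epsilon/4$ of the best value with $ay=s$, or better. Estimate the values of the two outputs to within $\epsilon/4$ on fresh samples, using (1). Return one whose estimate is at least $\gamma-\epsilon/2$, and report "fair" if there is none.

If the classifier is $\gamma$-unfair, some output passes this test. Any output that passes has value at least $\gamma-3\epsilon/4>0$, so it belongs to $\mathbb C$ and is a $(\gamma-\epsilon)$-certificate. Allow failure probability $\eta/4$ for each of the two runs and each of the two estimates.

**From auditing to learning.** By (7), we must nearly maximize $M(S)=E[O1_S]$. Let $S^*$ be a maximizer in $\mathbb C$. The auditor may return a certificate of either sign. We fix the sign by the standard device of giving one example a large weight.

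Draw $\lceil(2/\epsilon)\ln(3/\eta)\rceil$ points $z$ from the distribution of $X$. For each $z$, generate examples as follows. Take the pair $(z,1)$ with probability $3/4$, and a fresh pair $(X,O)$ otherwise. Draw an independent uniform sign $A$, and let $Y$ be $A$ times the label. This distribution is balanced, and by (3) the values of a set $S$ are $\pm v_z(S)$, where

$$v_z(S)=\frac{3\cdot1_S(z)+M(S)}{16}.$$

Sets containing $z$ have $v_z\ge1/8$. All other sets have $|v_z|\le1/16$.

For each $z$, run the auditor with tolerance $\kappa=\epsilon/64$ and failure probability $\eta/3$, at every threshold $2\kappa,3\kappa,\dots$ up to $1/4$. List the returned sets together with $\emptyset$. With probability at least $1-2\eta/3$, the list contains a set with $M(S)\ge M(S^*)-\epsilon/2$:

- If $\Pr[S^*]\le\epsilon/2$, the empty set qualifies.
- Otherwise, with probability at least $1-\eta/3$, some $z$ lies in $S^*$. For this $z$, consider the run at the largest threshold not exceeding $v_z(S^*)$. With probability at least $1-\eta/3$, it returns $S$ with $|v_z(S)|\ge v_z(S^*)-2\kappa>1/16$. Hence $z\in S$, and $M(S)\ge M(S^*)-32\kappa=M(S^*)-\epsilon/2$.

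The list has $O(\epsilon^{-2}\log(3/\eta))$ members. Estimate $M$ on all of them to within $\epsilon/4$ on fresh samples, with total failure probability $\eta/3$, and return the best. Its accuracy is at least that of $S^*$ minus $\epsilon$. Both reductions have polynomial overhead. $\blacksquare$
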